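# Counting Discriminators for Subgroup Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributional fairness over many subgroup-subsets is measured by the supremum Integral Probability Metric (supIPM). The DRAF algorithm penalizes it with one discriminator, however many subsets there are. One discriminator is enough to detect unfairness. We ask how many are needed to hold a model in place, so that the learner gains nothing by moving.

Under squared loss, perfect subgroup fairness needs exactly as many discriminators as the affine dimension of the subgroup quantile functions. Hence DRAF can have no equilibrium with only three subgroups. For approximate fairness on subsets of probability at least $\gamma$, we prove that $r$ discriminators cannot in general hold the Wasserstein supIPM below order $\min\{r^{-1},\gamma^{-1/2}r^{-3/2}\}$, whatever their architecture and penalty.

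We then introduce a spectral version of the doubly regressing gap. Together with a fixed grid, it attains this order at an exact equilibrium whenever the subsets span a partition. It does so up to logarithms for marginals of independent attributes, and approximate equilibria do so up to $\sqrt{\log r}$ for arbitrary collections. For fixed $\gamma$, level $\varepsilon$ thus takes about $\varepsilon^{-2/3}$ trained discriminators, against $\varepsilon^{-1}$ fixed ones.

## 1 Introduction

A score can treat each protected attribute fairly and still disadvantage an intersection of attributes (Kearns et al., 2018). With $q$ binary attributes there are $2^q$ intersections, and most are too small to audit. Kim et al. (2026) therefore impose distributional fairness on a collection $\mathcal W$ of large unions of subgroups, called subgroup-subsets. Their Doubly Regressing Adversarial learning for Fairness (DRAF) algorithm trains one discriminator $g$ and one weight vector $\mathbf v$ over $\mathcal W$.

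Against a fixed model this loses nothing, because one pair $(\mathbf v,g)$ exposes the worst subset. Training asks for more. Once the adversary stops moving, the learner can remove the disparity that $g$ sees and keep the others. Training can settle only at a model that is a best response to the discriminators present at that moment. This leads to our question.

> *How fair can a model be if it is a best response to $r$ discriminators?*

Giving each subset its own discriminator makes $r$ grow with $|\mathcal W|$. A fixed grid on the score gives supIPM of order $1/r$. We show that trained discriminators do better when the subsets are large, and we determine by how much. The minimum subset size, introduced for statistical reasons, turns out to govern the size of the adversary too.

Our contributions are as follows.

1. We find the exact number of discriminators needed for perfect subgroup fairness. One suffices if and only if the subgroup distributions lie on a Wasserstein geodesic.
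2. We prove a lower bound on supIPM that applies to every adversary with $r$ discriminators.
3. We propose the *Spectral Doubly Regressing* (SDR) gap and prove that its exact equilibria match the lower bound for partition-type collections, and up to logarithms for marginals of independent attributes.
4. For arbitrary collections, we construct approximate equilibria that are optimal up to $\sqrt{\log r}$.

## 2 Related Works

**Equilibria of adversarial training.** Farnia and Ozdaglar (2020) show that GANs may have no Nash equilibrium. Arora et al. (2017) obtain approximate equilibria by sampling from mixed ones, following Lipton and Young (1994). This gives supports of order $\varepsilon^{-2}$ times a complexity term. Kearns et al. (2018) also use mixed strategies. A related gap between min–max and max–min under a rank constraint appears in Paty and Cuturi (2019).

**Distributional parity.** Agarwal et al. (2019) reduce parity of real-valued scores to $O(1/\varepsilon)$ fixed thresholds per group. This is the closest earlier upper bound, and Proposition 3.5(i) adapts it to our setting. Smola and Smola (2026) study what finitely many mean-type criteria leave undetected. The optimal perfectly fair regressor is a Wasserstein barycenter (Agueh and Carlier, 2011; Chzhen et al., 2020; Le Gouic et al., 2020). SDR combines maximal-correlation penalties (Mary et al., 2019; Baharlouei et al., 2020) with Sobolev discriminators (Mroueh et al., 2018).

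**Our approach.** The lower bound uses $L_1$ rigidity of sign matrices, a known consequence of counting sign patterns (Alon et al., 1985; Malykhin, 2020). The exact upper bound links the rank of a Lagrange multiplier to the multiplicity of a singular value, as in semidefinite programming (Pataki, 1998). We control that multiplicity by adaptive dyadic partitions (Birman and Solomyak, 1967). The approximate upper bound uses Maurey's sampling method (Pisier, 1981). To our knowledge, the question and the resulting rates are new.

## 3 Fairness held by $r$ discriminators

### 3.1 Problem setting

Let $(X,Y,S)$ have $Y\in[0,1]$ and $S\in\{0,1\}^q$, and put $\eta=\mathbb E[Y\mid X,S]$. Subgroups of probability zero are ignored. A model $f$ is any possibly randomized $[0,1]$-valued function of $(X,S)$.

The excess risk is $R(f)=\mathbb E\,\ell(\eta,f)$. Here $\ell(x,z)$ is $(x-z)^2$ for squared loss, or the Bernoulli Kullback–Leibler divergence for cross-entropy. In both cases
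$$\ell(x,z)\ge (x-z)^2,\qquad \ell(x,z)\le 6(x-z)^2\ \text{ for } z\in[\tfrac14,\tfrac34].$$

A collection $\mathcal W$ of subsets of $\{0,1\}^q$ is *$\gamma$-active*, for $0<\gamma\le1/2$, if $p_W=\mathbb P(S\in W)\in[\gamma,1-\gamma]$ for all $W\in\mathcal W$. Define
$$a_W(s)=\frac{\mathbb I(s\in W)-p_W}{p_W(1-p_W)},\qquad V=\operatorname{span}\{a_W:W\in\mathcal W\}\subset L^2(S).$$
Then $\|a_W\|_1=2$ and $\|a_W\|_2^2\le2/\gamma$. The Wasserstein supIPM is
$$\Delta(f)=\max_{W\in\mathcal W}\mathrm W_1(\mathbb P_{f,W},\mathbb P_{f,W^c})=\max_{W\in\mathcal W}\ \sup_{\operatorname{Lip}(g)\le1}\mathbb E[a_W(S)g(f)].$$
Let $R^*$ be the least risk among models with $\Delta=0$.

Write $c_W=2\mathbb I(S\in W)-1$. Expanding the squares in the definition of Kim et al. (2026) gives, at the population level,
$$\mathrm{DR}^2(f,\mathbf v,g)=\frac{2\operatorname{Cov}(\mathbf v^\top c,g(f))}{\operatorname{Var}(\mathbf v^\top c)},\qquad\|\mathbf v\|_2=1 .$$
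DRAF adds to the risk the penalty $\lambda\log\frac{1+|\mathrm{DR}^2|/2}{1-|\mathrm{DR}^2|/2}$, which we read as $+\infty$ when $|\mathrm{DR}^2|\ge2$. Only weights with $\operatorname{Var}(\mathbf v^\top c)>0$ are allowed.

### 3.2 Definition of a held model

For bounded Borel functions $g_1,\dots,g_r$, put $m(f)=(\mathbb E[a_W(S)g_i(f)])_{W,i}$. We say that $f$ *fools* them if $m(f)=0$.

**Definition 3.1.** A model is *held* by $g_1,\dots,g_r$ if it minimizes $R+\Psi\circ m$ for some $[0,\infty]$-valued function $\Psi$ with $\Psi(0)=0$.

The definition is broad so that our lower bounds are strong. It covers DRAF with $r=1$. It also covers IPM adversaries with a shared last hidden layer of width $r$ and a separate linear head for every subset. If $f$ is held, then
$$R(f)\le R(f_0)\quad\text{for every }f_0\text{ that fools }g_1,\dots,g_r. \tag{1}$$
In particular $R(f)\le R^*$, so a held model is at least as accurate as the best perfectly fair one.

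Our upper bounds use only *rank-$r$ penalties*
$$\Lambda(s,z)=\sum_{i\le r}u_i(s)g_i(z),\quad u_i\in V,\qquad \Lambda[f]=\mathbb E\,\Lambda(S,f).$$
If $f$ minimizes $R+\Lambda[\cdot]$ and $\Lambda[f]\ge0$, then $f$ also minimizes $R+|\Lambda[\cdot]|$, and so it is held.

### 3.3 Perfect fairness and the single discriminator

All proofs are in Appendix A.2.

**Theorem 3.2.** *Take squared loss, and let $\mathcal W$ contain every subgroup. Suppose that $\eta$ given $S=s$ has a continuous, strictly increasing quantile function $Q_s$ on $[0,1]$. Put $d=\dim\operatorname{span}\{Q_s-Q_{s'}\}$. Then some model with $\Delta=0$ is held by $r$ discriminators if and only if $r\ge d$.*

The condition $d\le1$ says that the subgroup distributions lie on one $\mathrm W_2$ geodesic.

**Corollary 3.3.** *In this setting let $d\ge2$, and let $\mathcal G$ be any class of bounded Borel functions that separates distributions. For every $\lambda>0$, the DRAF game between $f$ and $(\mathbf v,g)$, $g\in\mathcal G$, has no pure Nash equilibrium.*

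For example, three subgroups with $\eta$ uniform on $[0,\frac12]$, $[\frac12,1]$ and $[0,1]$ have $d=2$.

### 3.4 A lower bound for approximate fairness

Define
$$\varepsilon_{r,\gamma}=\min\Big\{\frac1r,\ \frac1{\sqrt\gamma\,r^{3/2}}\Big\}.$$
Constants $c_0,C>0$ are universal unless they carry further subscripts.

**Theorem 3.4.** *Let $r\ge1$ and $0<\gamma\le1/2$.*

*(i) There are a distribution with $q=\log_2r+O(1)$ and a $\gamma$-active collection of $O(r)$ subsets such that every model held by $r$ discriminators has $\Delta(f)\ge c_0\varepsilon_{r,\gamma}$. The same is true for every larger collection.*

*(ii) There is a distribution whose attributes are $O(r)$ independent fair coins such that, for the first-order marginals, every model held by $r$ discriminators has $\Delta(f)\ge c_0r^{-3/2}$.*

*Both claims remain true for models whose penalized objective is within $c_0/r^2$ of its infimum.*

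The discriminators may depend on the distribution and need not be continuous. Thus, if the learner best-responds at each round, every iterate obeys the bound, however the adversary is trained. For discriminators chosen in advance, the answer is $1/r$.

**Proposition 3.5.** *(i) For every distribution and every $\mathcal W$, the ramps $\min\{(z-\frac{i-1}r)_+,\frac1r\}$, $i\le r$, hold a model with $\Delta\le2/r$, through a rank-$r$ penalty.*

*(ii) For any fixed $g_1,\dots,g_r$, there is a distribution with one fair-coin attribute on which every model they hold has $\Delta\ge1/(16r)$.*

## 4 Spectral Doubly Regressing Game

### 4.1 A surrogate for supIPM

We replace the variance in $\mathrm{DR}^2$ by a standard deviation and bound the discriminator in a Hilbert norm:
$$\mathrm{SDR}(f)=\sup_{\mathbf v}\ \sup_{\|g'\|_{L^2[0,1]}\le1}\frac{\operatorname{Cov}(\mathbf v^\top c,g(f))}{\operatorname{sd}(\mathbf v^\top c)} .$$
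Let $\Pi$ be the orthogonal projection onto $V$. Then $\mathrm{SDR}(f)$ is the operator norm of
$$A_f:L^2[0,1]\to V,\qquad A_f\varphi=\Pi\,\mathbb E\Big[\int_0^f\varphi(t)\,dt\ \Big|\ S\Big].$$
It is at most $1$ and vanishes exactly when $\Delta$ does. Since a 1-Lipschitz $g$ has $\|g'\|_2\le1$,
$$\Delta(f)\le\sqrt{2/\gamma}\ \mathrm{SDR}(f).\tag2$$

In the *SDR game with $r$ discriminators*, the adversary chooses a rank-$r$ penalty with $\sum_i\|u_i\|_2\|g_i'\|_2\le1$. The payoff is $R(f)+\lambda\Lambda[f]$. For every $r\ge1$, the adversary's best response gives $R(f)+\lambda\,\mathrm{SDR}(f)$. So $r$ leaves the objective unchanged and affects only whether an equilibrium exists.

### 4.2 Exact equilibria

We treat two kinds of collections.

- **(P) Partition type.** $V$ consists of all centered functions that are constant on the cells of some partition of the subgroups. Any family of disjoint subsets is of this type. So is the family of all $\gamma$-active subsets if no subgroup has probability above $\frac12-\gamma$, because each subgroup is then the difference of two active sets.
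- **(M) Marginals.** The attributes are independent with $\mathbb P(S_j=1)\in[\rho,1-\rho]$, and $\mathcal W$ consists of the marginal subgroups of order at most $l$.

The key fact is that a small top singular value of $A_f$ cannot be repeated too often. No regularity of $f$ is assumed.

**Theorem 4.1.** *For every model $f$ with $\tau=\mathrm{SDR}(f)>0$,*
$$\frac{\|A_f\|_{\rm HS}^2}{\tau^2}\le\begin{cases}52\,\tau^{-2/3}&\text{under (P)},\\ C_{l,\rho}\,\tau^{-2/3}\log^{l/3}(e/\tau)&\text{under (M)}.\end{cases}$$

An optimal adversary uses only top singular directions, so the left side bounds the number of discriminators it needs.

**Theorem 4.2.** *Let $\mathcal W$ be $\gamma$-active and $r\ge1$. For some $\lambda\ge0$, the SDR game with $r$ discriminators has a pure equilibrium $(f,\Lambda)$. The model $f$ is held by $r$ discriminators, has $R(f)\le R^*$, and satisfies*
$$\Delta(f)\le\begin{cases}\sqrt{2/\gamma}\,(52/r)^{3/2}&\text{under (P)},\\ C_{l,\rho}\,r^{-3/2}\log^{l/2}(er)&\text{under (M)}.\end{cases}$$

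Neither bound depends on $q$ or $|\mathcal W|$. The distribution in Theorem 3.4(i) is uniform on an even number of subgroups, so its collection of all $\gamma$-active subsets is of type (P). Combining that theorem with Theorem 4.2 and Proposition 3.5(i) gives our main conclusion.

**Corollary 4.3.** *In the worst case over distributions and $\gamma$-active collections of type (P), the smallest supIPM that $r$ discriminators can hold is $\Theta(\varepsilon_{r,\gamma})$. Equivalently, for small $\varepsilon$, the number needed for level $\varepsilon$ is*
$$\Theta\big(\min\{\varepsilon^{-1},\ (\gamma\varepsilon^2)^{-1/3}\}\big).$$

Training the discriminators therefore improves the worst-case order exactly when $\gamma\gg\varepsilon$.

### 4.3 Arbitrary collections

Without (P) or (M) we obtain an approximate equilibrium, now for the supIPM penalty itself.

**Theorem 4.4.** *Let $\mathcal W$ be any $\gamma$-active collection, let $r\ge2$ and $\lambda>0$, and let $f_\lambda$ minimize $R+\lambda\Delta$. Put $\beta=C\min\{r^{-1},\gamma^{-1/2}r^{-3/2}\sqrt{\log r}\}$. There is a rank-$r$ penalty $\widehat\Lambda$ such that*

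*(a) $\widehat\Lambda[f]\le\Delta(f)+\beta$ for every $f$;*

*(b) $\widehat\Lambda[f_\lambda]\ge\Delta(f_\lambda)-\beta$;*

*(c) $R(f_\lambda)+\lambda\widehat\Lambda[f_\lambda]\le\inf_f\{R(f)+\lambda\widehat\Lambda[f]\}+2\lambda\beta$.*

*Conversely, for some distribution, collection and $\lambda$, properties (b) and (c) force $\beta\ge c_0\varepsilon_{r,\gamma}$.*

## 5 Concluding Remarks

Detecting subgroup-subset unfairness takes one discriminator. Holding a model at level $\varepsilon$ on large subsets takes order $\varepsilon^{-2/3}$, and SDR achieves this order.

Our results concern scalar scores and global best responses over unrestricted models. We prove that equilibria exist, not that gradient methods reach them, and we report no experiments. The lower bounds do not prevent a single-discriminator method from circling near a fair model or from being fair on time average.

Two gaps remain. We do not know whether the logarithms in Theorems 4.2 and 4.4 are needed. For arbitrary collections, our exact equilibria reach only $2/r$, and the faster rate is proved for approximate ones.

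# Appendix

## A Theoretical Studies

### A.1 Omitted Definitions and Notations

We identify a model with the law of $(S,\eta,f)$. These laws form a convex, weakly compact set, on which $R$ is affine and lower semicontinuous.

Let $\mathcal H$ be the Hilbert space of functions $\Lambda(s,z)$ with $\Lambda(\cdot,z)\in V$, $\Lambda(s,0)=0$ and $\Lambda(s,\cdot)$ absolutely continuous, normed by $(\mathbb E\|\partial_z\Lambda(S,\cdot)\|_2^2)^{1/2}$. It is the space of Hilbert–Schmidt operators $L^2[0,1]\to V$, and $\Lambda[f]=\langle\Lambda,A_f\rangle$. Adding a constant to a discriminator never changes $\Lambda[f]$.

We use symmetrization, contraction and Dudley's entropy bound (Ledoux and Talagrand, 1991), and the following three results.

- **Khintchine** (Szarek, 1976). For a uniform sign vector $\xi$, $\mathbb E|\langle\xi,y\rangle|\ge\|y\|_2/\sqrt2$.
- **Warren (1968).** A family of $n\ge k$ real polynomials of degree at most $2$ in $k$ variables has at most $(8en/k)^k$ sign patterns without zeros.
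- **Hypercontractivity** (O'Donnell, 2014, Chapter 10). Under (M), a polynomial $u(S)$ of degree at most $l$ satisfies $\|u\|_p\le(p/\rho)^{l/2}\|u\|_2$ for $p\ge2$.

### A.2 Proofs

**Proof of Theorem 3.2.** Here $V$ contains all centered functions of $S$. Put $Q=\mathbb E Q_S$ and $U=Q_S^{-1}(\eta)$. Since $U$ is uniform and independent of $S$, the barycenter model $f^*=Q(U)$ is perfectly fair.

*Sufficiency.* Extend $Q^{-1}$ by the values $0$ and $1$ outside the range of $Q$, and set
$$\Lambda(s,z)=2\int_0^z(Q_s-Q)(Q^{-1}(y))\,dy .$$
This penalty is centered in $s$ and has rank $d$. The $z$-derivative of $(Q_s(t)-z)^2+\Lambda(s,z)$ is nondecreasing and vanishes at $z=Q(t)$. So $f^*$ minimizes $R+\Lambda[\cdot]$, and $\Lambda[f^*]=0$. Thus $f^*$ is held, and $R(f^*)=R^*$.

*Necessity.* Suppose $g_1,\dots,g_r$ hold a perfectly fair model. By (1), every model that fools them has risk at least $R^*$. Hence $f^*$ minimizes $R$ subject to $m=0$.

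Let $\mathcal C\subset\mathbb R^r$ be the convex set of means of $(g_1,\dots,g_r)$ under distributions on $[0,1]$. The range of $m$ is a linear image of a product of copies of $\mathcal C$, one per subgroup. The map sends the diagonal to $0$, so $0$ lies in the relative interior of the range. The finite convex function $y\mapsto\inf\{R(f):m(f)=y\}$ therefore has a subgradient at $0$. Hence $f^*$ minimizes $R+\Lambda[\cdot]$ for some rank-$r$ penalty $\Lambda$.

Pointwise near-minimizers can be chosen piecewise constant in $\eta$. It follows that, for all $s$ and all $t$ in a set $T$ of full measure, $Q(t)$ minimizes $(Q_s(t)-z)^2+\Lambda(s,z)$. Put $\phi_s(z)=(z^2+\Lambda(s,z))/2$. For $t,t'\in T$,
$$Q_s(t)\,(Q(t')-Q(t))\le\phi_s(Q(t'))-\phi_s(Q(t))\le Q_s(t')\,(Q(t')-Q(t)).$$
Summing over fine partitions with points in $T$ gives
$$\Lambda(s,Q(t'))-\Lambda(s,Q(t))=2\int_t^{t'}(Q_s-Q)\,dQ .$$
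Fix $t$. As functions of $t'$, the left sides span at most $r$ dimensions. The map $h\mapsto\int_t^{\,\cdot}h\,dQ$ is injective on continuous functions, because $Q$ is strictly increasing. Hence $d\le r$. ∎

**Proof of Corollary 3.3.** At an equilibrium, $f$ is held by one discriminator. The payoff is finite, because the learner could play a constant. By Theorem 3.2, $f$ is not perfectly fair, so $\mathrm{DR}^2(f,\mathbf e_W,g)\ne0$ for some $W\in\mathcal W$ and $g\in\mathcal G$.

Let $\mathbf 1$ be the indicator vector of the subgroups within $\mathcal W$. Then $\mathbf 1^\top c$ is constant. For the unit vector $\mathbf v_t$ along $\mathbf 1+t\mathbf e_W$,
$$\mathrm{DR}^2(f,\mathbf v_t,g)=t^{-1}\|\mathbf 1+t\mathbf e_W\|_2\ \mathrm{DR}^2(f,\mathbf e_W,g).$$
This is unbounded as $t\downarrow0$, so the adversary can improve, a contradiction. ∎

**Proof of Theorem 3.4.** Let $\theta=36^{-2}$. Take a power of two $N\in[C_0r,2C_0r)$, where $C_0$ is a large constant. Put
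$$w=\frac1{4N},\qquad z_j^\pm=\frac14+(2j-1)w\pm\frac w2\quad(j\in[N]).$$
Let $X=J$ be uniform on $[N]$ and independent of $S$. Let $Y$ be Bernoulli with mean $\eta=z_J^{\sigma_J(S)}$, where $\sigma(s)\in\{\pm1\}^N$ is chosen below.

*Step 1: fooling is cheap.* Given $g_1,\dots,g_r$, let $\delta_i=(g_i(z_j^+)-g_i(z_j^-))_j\in\mathbb R^N$ and $\mathcal L=\{\sum_iu_i(s)\delta_i:u_i\in V\}$. In each case we will verify
$$\mathbb E\|\sigma(S)-y(S)\|_1\ge(1-\theta)N\quad\text{for all }y\in\mathcal L.\tag3$$
By $L_1$–$L_\infty$ duality, (3) gives $x(s)\in[-1,1]^N$ that is orthogonal to $\mathcal L$ and has $\mathbb E\langle x,\sigma\rangle\ge(1-\theta)N$.

Let $f_0$ output $z_J^\pm$ with probabilities $(1\pm x_J(S))/2$. Then
$$\mathbb E[g_i(f_0)\mid S]=\text{const}+\langle x(S),\delta_i\rangle/(2N),$$
so $f_0$ fools the discriminators. Also $\mathbb P(f_0\ne\eta)\le\theta/2$, so $R(f_0)\le3\theta w^2$. Any $f$ whose penalized objective is within $\theta w^2$ of the infimum therefore has $R(f)\le4\theta w^2$. This gives
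$$\|f-\eta\|_2\le2\sqrt\theta\,w=w/18.\tag4$$

*Step 2: part (i).* Let $S=(t,e)$ be uniform on $[N]\times\{\pm1\}$. Set $\sigma(t,e)=eM_t$, where $M_t$ is row $t$ of the matrix in Lemma A.2. For $y\in\mathcal L$ and each $e$, the matrix with rows $e\,y(t,e)$ has rank at most $r$. So (3) holds for every $\mathcal W$.

Let $b\le N$ be the least power of two with $b\ge\max\{1,2\gamma N\}$. Split $[N]$ into blocks of size $b$. For a block $K$ and $\xi\in\{\pm1\}^K$, let $W_{K,\xi}=\{(t,\xi_t):t\in K\}$. Its probability is $b/(2N)\in[\gamma,\frac12]$. Our collection consists of the sets $W_{K,\pm\xi}$ with $\xi$ in the list of Lemma A.3. There are at most $200N$ of them.

Write $F$ for distribution functions of $f$, and put $D_t=F_{(t,+)}-F_{(t,-)}$. Then
$$F_{W_{K,\xi}}-F_{W_{K,-\xi}}=b^{-1}\sum_{t\in K}\xi_tD_t .$$
Every $F_W$ is within $\Delta(f)$ of the overall distribution function in $L^1$. Averaging over the list gives
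$$2\Delta(f)\ge\frac1{2b}\int\Big(\sum_{t\in K}D_t^2\Big)^{1/2}\ge\frac1{2b^{3/2}}\sum_{t\in K}\|D_t\|_1 .$$
For $f=\eta$ we have $\|D_t\|_1=w$. Averaging over blocks and using the triangle inequality for $\mathrm W_1$ shows that every model satisfies
$$\Delta(f)\ge\frac{w-2\,\mathbb E|f-\eta|}{4\sqrt b}.\tag5$$
With (4) and $b\le\max\{1,4\gamma N\}$, this gives $\Delta(f)\ge w/(8\sqrt b)\ge c_0\varepsilon_{r,\gamma}$.

*Step 3: part (ii).* Let $S$ be uniform on $\{\pm1\}^N$, so $V$ is the space of linear forms. Let $H$ be a Hadamard matrix with rows $H_j$. Put $Z_j=\langle H_j,S\rangle/\sqrt N$ and $\sigma_j=\operatorname{sign}Z_j$, with $\operatorname{sign}0=1$. By symmetry,
$$\mathbb E[\sigma_jS]=\kappa H_j/\sqrt N,\qquad \kappa=\mathbb E|Z_j|\in[2^{-1/2},1].$$

To check (3), write $y=BS$ with $\operatorname{rank}B\le r$. We may assume $\mathbb E\|BS\|_1\le2N$, since otherwise (3) is immediate. Khintchine's inequality then gives $\sum_j\|B_j\|_2\le3N$.

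Let $L=(N/r)^{1/4}$, and obtain $B'$ by zeroing the at most $3N/L$ rows of norm above $L$. On the other rows use $|\sigma_j-y_j|\ge1-\sigma_jy_j$. Since $H/\sqrt N$ is orthogonal,
$$\mathbb E\|\sigma-BS\|_1\ge N-\frac{3N}L-\|B'\|_{\rm nuc}\ge N-\frac{3N}L-L\sqrt{rN}=N\Big(1-\frac4L\Big).$$
This proves (3) for large $C_0$.

It remains to bound $\Delta$. Define
$$\psi_j(z)=\Big(\frac w2-|z-z_j^+|\Big)_+-\Big(\frac w2-|z-z_j^-|\Big)_+,\qquad\Gamma(S,z)=\sum_jZ_j\psi_j(z).$$
The $\psi_j$ are nonzero on disjoint sets, so each $\sum_jH_{jk}\psi_j$ is 1-Lipschitz. The $k$-th marginal has $a_W=2S_k$. Hence $\Gamma[f]\le\sqrt N\,\Delta(f)/2$. On the other hand, $\Gamma[\eta]=\kappa w/2\ge w/3$.

If $\psi_j(f)\ne0$ with $j\ne J$, then $|f-\eta|\ge|j-J|\,w/2$, so $|\psi_j(f)|\le|f-\eta|/|j-J|$. There is at most one such $j$. Therefore
$$|\Gamma(S,f)-\Gamma(S,\eta)|\le|f-\eta|\,\Big(|Z_J|+\Big(\sum_{j\ne J}\frac{Z_j^2}{(j-J)^2}\Big)^{1/2}\Big).$$
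The second factor has $L^2$ norm at most $1+\pi/\sqrt3<3$. By (4), $\Gamma[f]\ge w/3-w/6$. Thus $\Delta(f)\ge w/(3\sqrt N)\ge c_0r^{-3/2}$. ∎

**Proof of Proposition 3.5.** (i) Call the ramps $\varphi_i$. A 1-Lipschitz $g$ is within $1/(2r)$ of its piecewise linear interpolant $g(0)+\sum_ib_i\varphi_i$, where $|b_i|\le1$. Since $\|a_W\|_1=2$,
$$\Delta(f)\le\frac1r+\max_W\sum_i|\mathbb E[a_W\varphi_i(f)]| .$$
Apply Lemma A.1 with $\tau=1/r$ to the convex hull of the penalties $a_W\sum_ib_i\varphi_i$, $|b_i|\le1$. All its elements use only the $r$ ramps.

(ii) Use the points $z_j^\pm$ and vectors $\delta_i$ above, with $N=2r$. An extreme point $x$ of $[-1,1]^N\cap\{\delta_1,\dots,\delta_r\}^\perp$ has at least $r$ coordinates equal to $\pm1$. Given a fair sign $S$, let $\eta=z_j^\pm$ with probability $(1\pm Sx_j)/(2N)$.

Then $\eta$ fools the discriminators, so by (1) it is the only held model. Finally, $\Delta(\eta)=w\|x\|_1/N\ge1/(16r)$. ∎

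**Proof of Theorem 4.1.** Write $A=A_f$, and let $\nu$ be the law of $f$. Use the Haar basis $\{1\}\cup\{h_I\}$, indexed by open dyadic intervals. The antiderivative of $h_I$ lies between $0$ and $\frac12|I|^{1/2}\,\mathbb I_I$. Each basis function contributes at most $\tau^2$ to $\|A\|_{\rm HS}^2$. We will also use that, for $x\ge1$,
$$\sum_{j\ge0}\min\{2^j,\ x^{3/2}2^{-j/2}\}\le5.5\,x.\tag6$$

*Case (P).* Let $\pi_I$ be the conditional probability of $\{f\in I\}$ given the cell containing $S$. Let $I^*$ be the concentric open interval three times as long as $I$.

The trapezoid $\zeta$ that equals $1$ on $I$ and $0$ outside $I^*$ has $\|\zeta'\|_2^2\le2/|I|$. Under (P), the conditional mean of $\zeta(f)$ given the cell equals $\mathbb E\zeta(f)+A\zeta'$. Hence
$$\|\pi_I\|_2\le\nu(I^*)+\tau\sqrt{2/|I|}.$$
Moreover $\|Ah_{I'}\|^2\le\frac14|I'|\,\|\pi_{I'}\|_2^2$. Over the subintervals $I'\subseteq I$ of any one generation, $\sum\pi_{I'}^2\le\pi_I^2$. Summing over generations gives
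$$\sum_{I'\subseteq I}\|Ah_{I'}\|^2\le\frac{|I|}2\|\pi_I\|_2^2\le|I|\,\nu(I^*)^2+2\tau^2.\tag7$$

Call $I$ *heavy* if $|I|\nu(I^*)^2>\tau^2$. The parent of a heavy interval is heavy. At length $2^{-j}$ we have $\sum_I\nu(I^*)\le3$, so at most $\min\{2^j,3\cdot2^{-j/2}/\tau\}$ intervals of that length are heavy. By (6), the total number $n$ of heavy intervals is at most $12\tau^{-2/3}$.

There are $n+1$ maximal non-heavy intervals. By (7), each contributes at most $3\tau^2$ together with its descendants. Therefore
$$\|A\|_{\rm HS}^2\le\tau^2\big(1+n+3(n+1)\big)\le52\,\tau^{4/3}.$$

*Case (M).* Put $p=2+\log(1/\tau)$ and $B=(p/\rho)^l$. Hölder's inequality and hypercontractivity give
$$\|Ah_I\|^2\le\tfrac14B\,|I|\,\nu(I)^{2-2/p}.$$
Considering $\nu(I)\ge\tau^2$ and $\nu(I)<\tau^2$ separately shows that $\nu(I)^{2-2/p}\le e^4(\nu(I)^2+\tau^2\nu(I))$. Thus
$$\|Ah_I\|^2\le\min\{\tau^2,\ 14B|I|\nu(I)^2\}+14B\tau^2|I|\nu(I).$$
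The last terms sum to at most $28B\tau^2$.

A minimum is at most the geometric mean. So at length $2^{-j}$ the first terms sum to at most $\min\{2^j\tau^2,\tau\sqrt{14B}\,2^{-j/2}\}$. By (6),
$$\|A\|_{\rm HS}^2/\tau^2\le1+28B+5.5\,(14B/\tau^2)^{1/3}.$$
Since $B\le C_{l,\rho}\log^l(e/\tau)$, the claim follows. ∎

**Proof of Theorem 4.2.** Choose $\tau$ so that the bound in Theorem 4.1 is at most $r$. We can take $\tau=(52/r)^{3/2}$ under (P), and $\tau=C_{l,\rho}r^{-3/2}\log^{l/2}(er)$ under (M).

Apply Lemma A.1 to the unit ball $\mathcal A$ of the nuclear norm. Then $P_{\mathcal A}=\mathrm{SDR}$, and $\mathcal A$ contains every strategy of the adversary. We obtain $\lambda$ and a saddle point $(f,\Lambda)$ with $\mathrm{SDR}(f)\le\tau$. If $\lambda=0$, take $\Lambda$ to be a top singular pair of $A_f$.

If $\lambda>0$, then $\Lambda[f]=\|A_f\|=\tau$. Write the singular value decomposition $\Lambda=\sum_{i\le k}\alpha_i\,u_i\otimes\varphi_i$, with $\alpha_i>0$ and $\sum_i\alpha_i\le1$. The equality $\Lambda[f]=\tau$ forces $\langle u_i,A_f\varphi_i\rangle=\tau$ for every $i$. The $\varphi_i$ are orthonormal, so $k\tau^2\le\|A_f\|_{\rm HS}^2$. Hence $k\le r$.

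Thus $\Lambda$ is a strategy with $r$ discriminators, and $(f,\Lambda)$ is an equilibrium. Since $\Lambda[f]\ge0$, the model is held, and $R(f)\le R^*$ by (1). The fairness bounds follow from (2), where we may take $\gamma=\rho^l$ under (M). ∎

**Proof of Theorem 4.4.** Apply Lemma A.1 to the penalties $\sum_W\alpha_Wa_Wg_W$, where $\alpha$ is a probability vector and each $g_W$ is 1-Lipschitz. Here $P_{\mathcal A}=\Delta$. We obtain such a $\Lambda$ for which (a)–(c) hold with $\beta=0$. It therefore suffices to find a rank-$r$ penalty with
$$\mathbb E\sup_z|\widehat\Lambda(S,z)-\Lambda(S,z)|\le\beta .$$

Let $k=\lfloor r/2\rfloor$. Let $\bar g_W$ be the piecewise linear interpolant of $g_W$ on $k$ equal cells, and put $e_W=g_W-\bar g_W$. Then $e_W$ is 2-Lipschitz, $|e_W|\le1/(2k)$, and $e_W(0)=0$. The penalty $\bar\Lambda=\sum_W\alpha_Wa_W\bar g_W$ has rank at most $k$ and error at most $1/k$. This gives the first bound on $\beta$.

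For the second, draw $W_1,\dots,W_k$ independently from $\alpha$ and put
$$\widehat\Lambda=\bar\Lambda+\frac1k\sum_ia_{W_i}e_{W_i}.$$
Its rank is at most $2k$. Fix $s$. By symmetrization with random signs $\xi_i$, the expected uniform error is at most
$$\frac2k\,\mathbb E\sup_z\Big|\sum_i\xi_ia_{W_i}(s)e_{W_i}(z)\Big| .$$
Given the $W_i$, this process is subgaussian for the metric $\varsigma\min\{2|z-z'|,1/k\}$, where $\varsigma^2=\sum_ia_{W_i}(s)^2$. By Dudley's bound, its expected supremum is at most $C\varsigma\sqrt{\log2k}/k$.

The mean of $\varsigma$ over $S$ and the draw is at most $\sqrt{2k/\gamma}$. So some draw has error at most $C\gamma^{-1/2}k^{-3/2}\sqrt{\log2k}$.

For the converse, use the instance of Theorem 3.4(i) with $\lambda=2w\sqrt b$. By (5), every model satisfies
$$R+\lambda\Delta\ge\min_{t\ge0}\Big\{t^2+\frac w2(w-2t)_+\Big\}=\frac{w^2}4 .$$
Properties (b) and (c) then give $\inf_f\{R(f)+\lambda\widehat\Lambda[f]\}\ge w^2/4-3\lambda\beta$. The fooling model of Step 1 shows that this infimum is at most $3\theta w^2$. Hence $\beta\ge w/(30\sqrt b)\ge c_0\varepsilon_{r,\gamma}$. ∎

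### A.3 Technical Lemmas

**Lemma A.1.** *Let $\mathcal A\subset\mathcal H$ be nonempty, closed, bounded, convex and symmetric. Put $P_{\mathcal A}(f)=\max_{\Lambda\in\mathcal A}\Lambda[f]$.*

*(i) For every $\lambda\ge0$, the function $R+\lambda P_{\mathcal A}$ has a minimizer. For each minimizer $f$, some $\Lambda\in\mathcal A$ has $\Lambda[f]=P_{\mathcal A}(f)$ and makes $f$ a minimizer of $R+\lambda\Lambda[\cdot]$.*

*(ii) For every $\tau>0$, one can choose $\lambda$ and $f$ in (i) so that $P_{\mathcal A}(f)\le\tau$, with equality if $\lambda>0$.*

*Proof.* Each $\Lambda[\cdot]$ is affine and weakly continuous in the law of the model. So $P_{\mathcal A}$ is convex and lower semicontinuous, and minimizers exist by compactness.

The set $\mathcal A$ is weakly compact. On models of finite risk, the payoff is affine in both arguments and weakly continuous in $\Lambda$. The minimax theorem (Fan, 1953) therefore gives $\Lambda\in\mathcal A$ with
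$$\inf\{R+\lambda\Lambda[\cdot]\}=\min\{R+\lambda P_{\mathcal A}\}.$$
This proves (i) for $\lambda>0$. For $\lambda=0$, take any maximizer of $\Lambda[f]$.

For (ii), minimize $R$ subject to $P_{\mathcal A}\le\tau$. The constant model $1/2$ has finite risk and is strictly feasible. Hence a Lagrange multiplier exists and satisfies complementary slackness. ∎

**Lemma A.2** (cf. Alon et al., 1985; Malykhin, 2020). *For $\theta\in(0,1)$ there is $C_\theta$ with the following property. Whenever $N\ge C_\theta r$, some $M\in\{\pm1\}^{N\times N}$ satisfies $\sum_{t,j}|M_{tj}-B_{tj}|\ge(1-\theta)N^2$ for every $B$ of rank at most $r$.*

*Proof.* For $a=\pm1$ and real $y$,
$$|a-y|\ge1-\frac a2\int_{-1}^1\operatorname{sign}(y-u)\,du .$$
So the sum is at least $N^2-\max_E\langle M,E\rangle$, where $E$ ranges over the zero-free sign patterns of matrices of rank at most $r+1$.

Put $n=N^2$ and $k=2N(r+1)$. By Warren's theorem there are at most $(8en/k)^k$ such patterns. For uniformly random $M$, the subgaussian maximal inequality gives
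$$\mathbb E\max_E\langle M,E\rangle\le\sqrt{2nk\log(8en/k)}.$$
This is at most $\theta n$ once $k/n=2(r+1)/N$ is small enough. ∎

**Lemma A.3.** *For every $b\ge1$, there is a list of $100b$ vectors $\xi\in\{\pm1\}^b$ over which the average of $|\langle\xi,y\rangle|$ is at least $\|y\|_2/2$ for all $y\in\mathbb R^b$.*

*Proof.* Draw the vectors independently and uniformly. By symmetrization and contraction, the expected largest shortfall of the average below its mean, over unit vectors $y$, is at most $2\sqrt{b/(100b)}=1/5$. The mean is at least $1/\sqrt2$ by Khintchine's inequality, and $1/\sqrt2-1/5>1/2$. ∎
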